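# Reflection Symmetric Structures with a Weak Contact: Sharp Limits on Quantum Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how far reflection symmetry can raise the conductance of a barrier. The barrier is energy independent, has transmission eigenvalues $\sin^2\alpha_n$, $n=1,\dots,M$, and lies between two causal, lossless scatterers that return nothing to it promptly. Using the analyticity of the $S$ matrix, we find all distributions over energy of the transmission eigenvalues that such structures can approach. They are described by linear inequalities, and each is approached by left-right symmetric structures. For an opaque barrier and wide enough leads, the supremum of the mean conductance is $0.7246\ldots\times\sum_n\alpha_n$. This is 45% above the semiclassical optimum for symmetric chaotic dots, and it is approached only if the two halves, seen from the barrier, become mirror images. For equal $\alpha_n=\alpha$, symmetric structures can approach the $N$-mode, zero-field left-right ensemble of Baranger and Mello if and only if $M\alpha\ge\pi N/2$.

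---

Interference between paths related by a symmetry can change the average conductance of a phase-coherent system. Baranger and Mello [1] worked out this effect for reflection symmetric chaotic cavities. With left-right (LR) symmetry and zero magnetic field, their even and odd scattering matrices are independent members of the circular orthogonal ensemble (COE). Coherent forward scattering then cancels the weak-localization correction. In a field it raises the mean transmission above the classical value, by less than $1/4$. Direct processes and the joint density of the transmission eigenvalues were treated later [2,3].

The effect is much larger when the halves are joined only through a barrier on the symmetry axis. Whitney, Marconcini, and Macucci [4] found semiclassically that two mirror-image chaotic dots raise the conductance of $M$ channels of transparency $\Gamma\ll1$ from $M\Gamma$ to as much as $\frac12M\sqrt\Gamma$. Enhancement has also been found for symmetric diffusive slabs [5], derived for random waveguides [6], observed with microwaves [7], and improved by numerical design [8]. These works treat particular families of structures.

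Some general restrictions are known. Causality gives bounds of Bode–Fano type and bounds involving the time delay [9]. In Hamiltonian models, the Birman–Krein trace inequality [10] bounds the energy integral of the transmission linearly in the tunneling amplitude, which accounts for the scale $M\sqrt\Gamma$. To our knowledge, neither the sharp limit on the enhancement nor the set of possible transmission statistics has been found.

In this paper we obtain both, for an energy-independent barrier between causal, lossless halves with no prompt return. We find (1) inequalities obeyed by all such structures, (2) LR symmetric examples which show that there are no other restrictions, (3) the weakest uniform barrier compatible with the zero-field ensemble of Ref. [1], and (4) the supremum of the mean conductance, together with a bound showing that asymmetry lowers it. Chaos is not assumed, and the extremal examples are not claimed to be chaotic.

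***Structure of the $S$ matrix—*** Each half $j=L,R$ connects a lead with $N$ modes to the $M$ channels of the barrier. The channel numbers are fixed and there is no evanescent coupling. We map the upper half of the energy plane to the unit disk by $z=(E-E_0-i\eta)/(E-E_0+i\eta)$. The uniform average $\langle\cdots\rangle$ over $|z|=1$ is then the Lorentzian energy average, and all distributions refer to it.

By causality and flux conservation, the scattering matrix of a half,

$$U_j(z)=\begin{bmatrix}a_j&b_j\\c_j&\rho_j\end{bmatrix},$$

is bounded and analytic in the disk and unitary almost everywhere on the circle. The $M\times M$ block $\rho_j$ is the reflection seen from the barrier. *No prompt return* means

$$\langle\rho_j\rangle=\rho_j(0)=0. \tag{1}$$

As usual, a prompt reflector is to be counted as part of the barrier [2,11]. The Schwarz lemma gives $\|\rho_j(z)\|\le|z|$.

We use the polar decomposition [11] of the barrier and absorb its constant unitary factors, and any closed channels, into the halves. Its scattering matrix is then

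$$C=e^{iH},\qquad H=\begin{bmatrix}0&\hat\alpha\\\hat\alpha&0\end{bmatrix},\qquad \hat\alpha={\rm diag}(\alpha_1,\dots,\alpha_M),$$

with $\pi/2\ge\alpha_1\ge\dots\ge\alpha_M>0$. The barrier is *uniform* if all $\alpha_n=\alpha$. With $a=a_L\oplus a_R$, and similarly for $b,c,\rho$, the whole structure has

$$S=\begin{bmatrix}r&t'\\t&r'\end{bmatrix}=a+b\,(C^{-1}-\rho)^{-1}c. \tag{2}$$

The inverse exists almost everywhere on the circle, because $\det(1-\rho C)$ is bounded, analytic, and equal to 1 at $z=0$.

Below, a *structure* always means a system of this kind obeying Eq. (1). It is *symmetric* if $U_L=U_R$, *time-reversal invariant* if $U_j=U_j^T$, and *finite* if the $U_j$ are rational in $z$. A symmetric structure has parity blocks $S_\pm=r\pm t$. They are given by Eq. (2) with the blocks of one half and with $C$ replaced by $e^{\pm i\hat\alpha}$.

We write the eigenvalues of $tt^\dagger$ as $\sin^2\theta_n$, with *transmission angles* $\pi/2\ge\theta_1\ge\dots\ge\theta_N\ge0$. The conductance in units of $e^2/h$ is $T=\sum_n\sin^2\theta_n$. Lists of angles are padded with zeros when needed. The trace norm and Hilbert–Schmidt norm are $\|\cdot\|_1$ and $\|\cdot\|_2$, and ${\rm Re}\,Y=(Y+Y^\dagger)/2$.

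The upper bounds below also cover any random-matrix ensemble of halves whose joint distribution is unchanged by a common phase factor, such as circular ensembles. One applies them to $zU_L,zU_R$ and averages over the ensemble.

***Bounds on the transmission angles—*** Although the halves can greatly increase the mean of $T$, they cannot increase the mean total angle.

**Theorem 1.** *For every structure and every $k\ge1$,*

$$\Big\langle\sum_{n\ge k}\theta_n\Big\rangle\le\sum_{n\ge k}\alpha_n. \tag{3}$$

The proof opens the barrier gradually and uses spectral averaging in the manner of Aleksandrov [12]. We need a known property of angles between subspaces [13].

**Lemma 1.** *Along an analytic path of $2N\times2N$ unitary matrices,*

$$\sum_n|\theta_n(1)-\theta_n(0)|\le\frac12\int_0^1\|\dot S(s)\|_1\,ds .$$

*Proof.* Let $Z=1_N\oplus(-1_N)$ and $V=ZS^\dagger ZS$. By the polar decomposition, $V$ has eigenvalues $e^{\pm2i\theta_n}$. Its eigenphases $\psi_j$ and orthonormal eigenvectors $e_j$ can be chosen analytic in $s$ [14]. Hence

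$$\sum_j|\dot\psi_j|=\sum_j|e_j^\dagger\dot Ve_j|\le\|\dot V\|_1\le2\|\dot S\|_1 .$$

The distances of the $\psi_j$ from $2\pi\mathbb Z$ are the numbers $2\theta_n$, each taken twice. Sorting two lists does not increase their $\ell^1$ distance, so $4\sum_n|\theta_n(1)-\theta_n(0)|\le\int_0^1\sum_j|\dot\psi_j|\,ds$. ∎

*Proof of Theorem 1.* Let $H_k$ be $H$ with $\alpha_1,\dots,\alpha_{k-1}$ replaced by zero. Keep the halves fixed and use the barrier $C(s)=e^{i(H-H_k+sH_k)}$. For almost every $z$ on the circle, the inverse in Eq. (2) exists at $s=0$ and $s=1$. Then $S(s)$ is meromorphic in $s$ and unitary for real $s$, so it is analytic on $[0,1]$.

At $s=0$ the $RL$ block of $Y=C^{-1}-\rho$ has rank at most $k-1$. So does the $RL$ block of $Y^{-1}$, since $Y$ maps the kernel of the first block onto the kernel of the second. Therefore $\theta_n(0)=0$ for $n\ge k$, and Lemma 1 gives

$$\Big\langle\sum_{n\ge k}\theta_n\Big\rangle\le\frac12\int_0^1\langle\|\dot S\|_1\rangle\,ds. \tag{4}$$

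Let $W=(1-\rho C)^{-1}c$ be the matrix of amplitudes incident on the barrier. The halves map the column $(1,CW)$ unitarily to $(S,W)$. Comparing two values $s_1,s_2$, we obtain

$$S_1^\dagger S_2-1=W_1^\dagger(C_1^\dagger C_2-1)W_2 .$$

Differentiation gives

$$S^\dagger\dot S=iW^\dagger H_kW,\qquad\text{so}\qquad\|\dot S\|_1\le{\rm tr}\,\big(|H_k|\,WW^\dagger\big). \tag{5}$$

Now fix $s$ and define, in the disk, $F=(1+\rho C)(1-\rho C)^{-1}$. Its real part

$$K={\rm Re}\,F=(1-\rho C)^{-1}(1-\rho\rho^\dagger)\big[(1-\rho C)^{-1}\big]^\dagger$$

is positive and harmonic, and $K(0)=1$ by Eq. (1). On the circle $cc^\dagger=1-\rho\rho^\dagger$, so $K=WW^\dagger$ there. Fatou's lemma yields

$$\langle WW^\dagger\rangle\le1. \tag{6}$$

Thus $\langle\|\dot S\|_1\rangle\le{\rm tr}\,|H_k|=2\sum_{n\ge k}\alpha_n$, and Eq. (4) gives Eq. (3). ∎

***Attainable distributions—*** The inequalities (3) are preserved under weak limits. We now show that they are the only restriction on such limits, and that imposing LR symmetry costs nothing. The criterion has the same form as that of Jonathan and Plenio for transforming entangled states [15].

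**Theorem 2.** *Fix $N$ and the barrier. Every distribution of $(\theta_1,\dots,\theta_N)$ that obeys Eq. (3) for all $k$ is a weak limit of the distributions of finite, symmetric, time-reversal invariant structures with $\langle S\rangle=0$.*

If $N>M$, we append angles $\alpha_n=0$, so that $M\ge N$ in the construction.

**Lemma 2.** *Let $\varphi\in[0,\pi]^M$ be a random vector with mean $(\alpha_1,\dots,\alpha_M)$. Suppose a random permutation $\Pi$ turns it into $\vartheta_1,\dots,\vartheta_N$ followed by entries equal to $0$ or $\pi$. Let $u$ be an independent Haar unitary $N\times N$ matrix and $\hat\vartheta={\rm diag}(\vartheta_n)$. Then the distribution of the pair $u\,e^{\pm i\hat\vartheta}u^T$ is a weak limit of the distributions of $(S_+,S_-)$ for structures as in Theorem 2.*

*Proof.* Represent $(\varphi,\Pi,u)$ as a measurable function on the circle with the given distribution. We build the half in three steps.

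First, we treat each channel separately and drop its index. If $\alpha=0$, we use a lead mode reflected with amplitude $z$. Otherwise put

$$w=\frac{e^{i\alpha}-\rho}{1-e^{i\alpha}\rho}. \tag{7}$$

This maps $|\rho|<1$ onto ${\rm Im}\,w>0$ and sends $0$ to $e^{i\alpha}$. For a $2\times2$ unitary $U$, Eq. (2) gives $S_\pm=\det U\,(\bar\rho-e^{\pm i\alpha})/(1-e^{\pm i\alpha}\rho)$. Therefore $S_+/S_-=w/\bar w$.

Approximate $\varphi$ in measure by one of its Fejér means. This is a trigonometric polynomial with mean $\alpha$ and values in $(0,\pi)$. It equals ${\rm Im}\,h$ for a polynomial $h$ with $h(0)=i\alpha$. Setting $w=e^h$ in Eq. (7) defines a function $\rho$ analytic near the closed disk, with $\max|\rho|<1$ and $\rho(0)=0$. Replace it by a close Taylor polynomial. Then $\tilde\varphi=\arg w$ is still close to $\varphi$ in measure.

We complete $\rho$ to a lossless half by Darlington's method [16]. The Fejér–Riesz theorem gives a polynomial $q$, with no zeros in the closed disk, such that $|q|^2=1-|\rho|^2$ on the circle. Take $d$ larger than the degrees of $q$ and $\rho$, and set on the circle

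$$b=c=z^d\bar q,\qquad a=-z^{2d}\bar\rho\,\bar q/q .$$

The matrix $U$ is symmetric and unitary. It extends to a rational function analytic in the disk, with $U(0)=0$. The direct sum over channels is a half with $M$ lead modes. Its parity blocks are diagonal and have the form $e^{i\chi}e^{\pm i\tilde\varphi}$, for some real diagonal $\chi(z)$.

Second, we mix the lead modes. Let $Q_0=(u\oplus1)\,\Pi\,e^{-i\chi/2}$. Then $Q_0S_\pm Q_0^T$ is close in measure to

$$Y_\pm=u\,e^{\pm i\hat\vartheta}u^T\oplus J,$$

where $J$ is diagonal with entries $\pm1$. Approximate $Q_0$ by the Cayley transform of a bounded Hermitian function, and that function by a Hermitian trigonometric polynomial. This gives a rational $Q_1$, unitary on the circle and close to $Q_0$ in measure. Choose a finite Blaschke product $\beta$ that cancels the poles of $Q_1$ in the disk, and put $Q=z^m\beta Q_1$.

The half $(Q\oplus1)U(Q^T\oplus1)$ is finite and time-reversal invariant, and it vanishes at $z=0$. Its parity blocks are $z^{2m}\beta^2Q_1S_\pm Q_1^T$. As $m\to\infty$, the phase $z^{2m}\beta^2$ becomes uniform and independent of $z$. Taking $m$ large and the earlier errors small, we obtain parity blocks that converge in distribution to $\omega Y_\pm$, with $\omega$ an independent uniform phase.

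Third, we close the last $M-N$ lead modes with reflection amplitude 1. This acts on the half, and on each parity block, by

$$Y\mapsto Y_{11}+Y_{12}(1-Y_{22})^{-1}Y_{21},$$

where the index 2 labels the closed modes. The half remains finite, lossless, and time-reversal invariant, with $U(0)=0$. Hence Eq. (1) holds and $\langle S\rangle=S(0)=0$. The map is continuous at $\omega Y_\pm$ unless $\omega=\pm1$. The parity blocks therefore converge in distribution to $\omega\,u\,e^{\pm i\hat\vartheta}u^T$, and $\omega$ can be absorbed into $u$. ∎

*Proof of Theorem 2.* Let $\bar\theta$ be the vector of mean angles, padded to length $M$. For any $0\le y_1\le\dots\le y_M$, summation by parts and Eq. (3) give

$$\sum_ny_n(\alpha_n-\bar\theta_n)\ge y_1\sum_n(\alpha_n-\bar\theta_n)\ge0. \tag{8}$$

A standard separation argument now shows that some convex combination $\alpha'$ of permutations of $\bar\theta$ has $\alpha'_n\le\alpha_n$ for all $n$. Otherwise there would be a vector $y\ge0$ with $\sum y_n\alpha_n<\sum y_n\bar\theta_{\sigma(n)}$ for every permutation $\sigma$. Sorting $y$ increasingly can only lower the left side, and this contradicts Eq. (8).

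Apply to $\theta$ an independent random permutation with the weights of this convex combination. The resulting vector $\varphi$ has mean $\alpha'$. Next replace $\varphi_n$ by $\pi-\varphi_n$, independently, with probability $p_n$. As $p_n$ goes from 0 to $1/2$, the mean goes from $\alpha_n'$ to $\pi/2$, so it can be made equal to $\alpha_n$. Lemma 2 now applies. In the limit $t=iu\sin\hat\vartheta\,u^T$, whose transmission angles are the $\theta_n$. ∎

***Invariant measure—*** The zero-field LR ensemble of Ref. [1] treats $S_+$ and $S_-$ as independent, although they come from the same half and differ only at the symmetry axis. Table I shows how much coupling across the axis this requires.

**TABLE I.** The least value of $M\alpha$ for which symmetric structures with a uniform barrier and $M\ge N$ can approach the LR statistics of Ref. [1]. Here $B$ is the magnetic field.

| Distribution | Least $M\alpha$ |
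|---|---|
| Full $S$ matrix, $B=0$ | $\pi N/2$ |
| Transmission eigenvalues, $B=0$ | $\pi N/4$ |
| Conductance, $B\ne0$, $N=1$ | $1$ |

**Theorem 3.** *For a uniform barrier, the distribution of two independent $N\times N$ COE matrices is a weak limit of the distributions of $(S_+,S_-)$ for symmetric structures if and only if $M\alpha\ge\pi N/2$.*

*Proof.* Write the eigenvalues of $S_-^\dagger S_+$ as $e^{2i\vartheta_n}$, with $0\le\vartheta_n<\pi$. For independent COE matrices the distribution of this spectrum is rotation invariant, so $\sum\vartheta_n$ has mean $\pi N/2$.

For necessity, let $R(s)$ be the matrix (2) for one half with $C$ replaced by $e^{is\alpha}$, so that $R(\pm1)=S_\pm$. The derivation of Eqs. (5) and (6) gives $-iR^\dagger\dot R=\alpha W^\dagger W\ge0$ and $\langle{\rm tr}\,W^\dagger W\rangle\le M$. The eigenphases of $S_-^\dagger R(s)$ thus start at zero and never decrease, and their sum at $s=1$ is $\alpha\int_{-1}^1{\rm tr}\,W^\dagger W\,ds$. Reducing them modulo $2\pi$ can only lower them. Hence $\langle\sum\vartheta_n\rangle\le M\alpha$. Since $\sum\vartheta_n$ is lower semicontinuous, this bound passes to weak limits.

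For sufficiency, note that $M\alpha\ge\pi N/2$ implies $M\ge N$. Write $S_-=vv^T$ with $v$ unitary, and $v^\dagger S_+\bar v=Oe^{2i\hat\vartheta}O^T$ with $O$ real orthogonal. Then $S_\pm=u\,e^{\pm i\hat\vartheta}u^T$ with $u=vOe^{i\hat\vartheta/2}$. By invariance of the COE, $u$ may be taken Haar distributed and independent of $\vartheta$.

Append to $\vartheta$ another $M-N$ entries, each equal to $\pi$ with probability $p$ and to 0 otherwise. Permute all $M$ entries uniformly. Each then has mean $\pi[N/2+p(M-N)]/M$, which equals $\alpha$ for some $p\in[0,1/2]$. Lemma 2 completes the proof. ∎

The other entries of Table I follow from Theorems 1 and 2. For a uniform barrier with $M\ge N$, the case $k=1$ of Eq. (3) implies the rest, because the $\bar\theta_n$ decrease. At $B=0$ the angles are $\min(\vartheta_n,\pi-\vartheta_n)$, whose sum has mean $\pi N/4$. At $B\ne0$ and $N=1$, the density $1/\sqrt{4(1-T)}$ of Ref. [1] makes $\cos\theta$ uniform on $[0,1]$, so $\langle\theta\rangle=1$.

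***Necessity of the symmetry—*** We measure the asymmetry seen from the barrier by

$$\Delta=\big\langle\|\rho_L-\rho_R\|_2^2\big\rangle .$$

If $\Delta=0$, then at each energy the halves differ only by unitary changes of basis in the leads, which do not affect $T$.

**Theorem 4.** *For every structure,*

$$\Big\langle\sum_n\theta_n\Big\rangle^2+\Big(\frac{\alpha_M\Delta}{32}\Big)^2\le\Big(\sum_n\alpha_n\Big)^2. \tag{9}$$

We have not optimized the constant 32.

*Proof.* Use the path of Theorem 1 with $k=1$, and fix $s$. Let $X$ exchange the two sides of the barrier and put $P_\pm=(1\pm X)/2$. Then $H=|H|(P_+-P_-)$, and $X$ commutes with $|H|$ and $C$. By the Herglotz representation,

$$F(z)=\int\frac{\zeta+z}{\zeta-z}\,d\mu(\zeta),$$

where $\mu$ is a positive matrix measure of total mass $1_{2M}$. Its absolutely continuous part has density $K$. Write $d\mu=\kappa\,d\lambda$ with $\lambda={\rm tr}\,\mu$, and define

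$$v=\int\|P_+\kappa P_-\|_1\,d\lambda .$$

We show first that $v$ reduces $\langle\|\dot S\|_1\rangle$, and then that $v\ge\Delta/32$.

For matrices $Y_\pm$ of equal size, the Fuchs–van de Graaf inequality [17] reads

$$\|Y_+^\dagger Y_+-Y_-^\dagger Y_-\|_1^2+4\|Y_+Y_-^\dagger\|_1^2\le\big(\|Y_+\|_2^2+\|Y_-\|_2^2\big)^2 .$$

To check it, multiply $Y_-$ on the left by a unitary so that ${\rm tr}\,Y_+Y_-^\dagger=\|Y_+Y_-^\dagger\|_1$. Then apply the Cauchy–Schwarz inequality to $Y_+^\dagger Y_+-Y_-^\dagger Y_-={\rm Re}\,[(Y_++Y_-)^\dagger(Y_+-Y_-)]$.

Taking $Y_\pm=|H|^{1/2}P_\pm W$ and using Eq. (5), we find

$$\big[\|\dot S\|_1^2+4\alpha_M^2\|P_+KP_-\|_1^2\big]^{1/2}\le{\rm tr}\,(|H|K).$$

Replacing $W$ by $\kappa^{1/2}$ gives $2\alpha_M\|P_+\kappa P_-\|_1\le{\rm tr}\,(|H|\kappa)$, which we use on the singular part of $\mu$. Integrating both bounds and using the triangle inequality in $\mathbb R^2$, we obtain

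$$\langle\|\dot S\|_1\rangle^2+4\alpha_M^2v^2\le({\rm tr}\,|H|)^2=4\Big(\sum_n\alpha_n\Big)^2. \tag{10}$$

The lower bound on $v$ adapts the proof of Kolmogorov's weak-type inequality [12]. The positive and negative parts of

$$\kappa-X\kappa X=2(P_+\kappa P_-+P_-\kappa P_+)$$

each have trace $2\|P_+\kappa P_-\|_1$. Let $F_+$ and $F_-$ be their Herglotz integrals. Then ${\rm Re}\,F_\pm\ge0$, the matrices $F_\pm(0)$ are positive with trace $2v$, and

$$G\equiv F+F_-=XFX+F_+ .$$

If ${\rm Re}\,Y\ge0$, then $\|(1+Y)^{-1}-\frac12\|\le\frac12$. Consequently

$$D_1=(1+F)^{-1}-(1+G)^{-1}=(1+F)^{-1}F_-(1+G)^{-1}$$

has $j$th singular value at most $\min(1,\sigma_j)$, where $\sigma_1\ge\sigma_2\ge\cdots$ are the singular values of $F_-$.

Let $\Phi=F_-(1+F_-)^{-1}$. For a unit vector $x$, put $y=(1+F_-)x$, $g=\|F_-x\|$, and $p={\rm Re}\,x^\dagger F_-x\ge0$. Then

$$\frac{{\rm Re}\,y^\dagger\Phi y}{\|y\|^2}=\frac{p+g^2}{1+2p+g^2}\ge\frac12\min(1,g^2).$$

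Since $g\ge\sigma_j$ on a subspace of dimension $j$, the min-max principle shows that the $j$th largest eigenvalue of ${\rm Re}\,\Phi$ is at least $\frac12\min(1,\sigma_j^2)$. Hence $\|D_1\|_2^2\le2\,{\rm tr\,Re}\,\Phi$. The function $\Phi$ is bounded and analytic, so

$$\langle\|D_1\|_2^2\rangle\le2\,{\rm tr}\,\Phi(0)\le4v .$$

The same bound holds for $D_2=(1+XFX)^{-1}-(1+G)^{-1}$.

Finally, $(1+F)^{-1}=(1-\rho C)/2$, so $D_1-D_2=(X\rho X-\rho)C/2$. The mean square norm of this matrix is $\Delta/2$, and it is at most $16v$. Thus $v\ge\Delta/32$ for every $s$, and Eqs. (10) and (4) give Eq. (9). ∎

***Mean conductance—*** Let $\theta_*=1.1655\ldots$ be the root of $\tan\theta=2\theta$ in $(0,\pi/2)$, and let

$$\gamma=\frac{\sin^2\theta_*}{\theta_*}=\max_{\theta>0}\frac{\sin^2\theta}{\theta}=0.7246\ldots$$

The least concave majorant of $\sin^2\theta$ on $[0,\pi/2]$ is

$$f(\theta)=\begin{cases}\gamma\theta,&\theta\le\theta_*,\\ \sin^2\theta,&\theta\ge\theta_*.\end{cases}$$

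It is strictly increasing and continuously differentiable.

**Theorem 5.** *(a) Every structure has $\langle T\rangle\le\sum_nf(\alpha_n)$. For $N\ge M$ this is the supremum.*

*(b) For a uniform barrier and any $N$, put $n_0=\min(N,M)$. The supremum of $\langle T\rangle$ is $n_0f\big(\min(M\alpha/n_0,\pi/2)\big)$. It equals $\gamma M\alpha$ when $M\alpha\le n_0\theta_*$.*

*(c) Both suprema are approached by finite, symmetric, time-reversal invariant structures. Suppose $\alpha_1<\pi/2$ in (a), or $M\alpha\le\pi n_0/2$ in (b). Then every sequence of structures approaching the stated value has $\Delta\to0$.*

*Proof.* By Theorem 1, $\theta_n=0$ for $n>M$. Concavity and Eq. (8) with $y_n=f'(\alpha_n)$ give

$$\langle T\rangle\le\sum_nf(\bar\theta_n)\le\sum_nf(\alpha_n)-f'(\alpha_1)\sum_n(\alpha_n-\bar\theta_n). \tag{11}$$

Since at most $n_0$ angles are nonzero, concavity also gives

$$\langle T\rangle\le n_0f\Big(\sum_n\bar\theta_n\big/n_0\Big). \tag{12}$$

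With Eq. (3), these prove both upper bounds.

For $x\in[0,\pi/2]$, define a random angle $\xi(x)$ as follows. If $x\ge\theta_*$, it equals $x$. Otherwise it equals $\theta_*$ with probability $x/\theta_*$ and 0 with the remaining probability. Its mean is $x$, and the mean of $\sin^2\xi(x)$ is $f(x)$.

For (a), take the angles $\xi(\alpha_n)$ and sort them. Sorting can only lower the tail sums, so Eq. (3) holds. For (b), take $n_0$ angles all equal to $\xi(x)$, with $x=\min(M\alpha/n_0,\pi/2)$. Here Eq. (3) holds because $(n_0-k+1)M/n_0\le M-k+1$. Theorem 2 supplies the structures in both cases.

Under the conditions in (c), Eq. (11) or (12) forces $\sum\bar\theta_n\to\sum\alpha_n$ along a maximizing sequence. Theorem 4 then gives $\Delta\to0$. ∎

Table II compares the result with that for symmetric chaotic dots. With $\Gamma=\sin^2\alpha$ and $x=N/(N+2M)$, the semiclassical formula of Ref. [4] can be written

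$$\langle T\rangle=\frac{Mx\Gamma}{x^2(1-\Gamma)+\Gamma}.$$

For $\alpha<\pi/4$ it is largest at $x=\tan\alpha$. For an opaque barrier, this optimum can therefore be exceeded by the factor $2\gamma=1.449\ldots$, and by no more.

**TABLE II.** Mean conductance per barrier channel for a uniform barrier with $\alpha<\pi/4$, at the best lead width.

| System | $\langle T\rangle/M$ | For $\Gamma\ll1$ |
|---|---|---|
| Barrier alone | $\sin^2\alpha$ | $\Gamma$ |
| Symmetric chaotic dots (semiclassical) [4] | $\frac12\tan\alpha$ | $0.5\sqrt\Gamma$ |
| Supremum over all structures | $\gamma\alpha$ | $0.7246\sqrt\Gamma$ |

A simple example, based on the mechanism of a directional coupler, shows where the gain comes from. Take $M=\ell N$, and let each half be $z$ times the cyclic shift of $\ell+1$ groups of $N$ modes. Every path meets the barrier exactly $\ell$ times, so $S_\pm=z^{\ell+1}e^{\pm i\ell\alpha}$ and $T=N\sin^2\ell\alpha$ at all energies. The best choice is $\ell\alpha\approx\theta_*$. In a chaotic dot the number of encounters is broadly distributed and cannot be held at this value.

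We note three further consequences. First, no structure improves on the bare barrier if all its transmission eigenvalues exceed $\sin^2\theta_*\approx0.845$. Second, by Eq. (3), the energies at which all $N$ modes are perfectly transmitted have Lorentzian weight at most $2\sum\alpha_n/(\pi N)$. Third, LR symmetry in a magnetic field corresponds to $U_R=U_L^T$, so that $\Delta=\langle\|\rho_L-\rho_L^T\|_2^2\rangle$. Under the conditions of Theorem 5(c), the optimum is approached in this class only as reciprocity of $\rho_L$ is restored. This contrasts with the open cavity of Ref. [1], where the field raises the mean conductance.

***Summary—*** For an energy-independent barrier between causal, lossless halves with no prompt return, we have characterized the limiting distributions of the transmission eigenvalues by the inequalities (3). Left-right symmetric structures approach all of them. The resulting bound on the mean conductance is sharp, and for a weak contact it is approached only by halves that become mirror images as seen from the barrier. The zero-field left-right ensemble of Baranger and Mello can be approached through a uniform barrier exactly when $M\alpha\ge\pi N/2$. The examples are rational scattering matrices, of the kind used to describe lossless microwave networks. We have not determined how closely planar billiards with hard chaos can approach these limits.

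---

[1] H. U. Baranger and P. A. Mello, Phys. Rev. B **54**, R14297 (1996), cond-mat/9607155; see also V. A. Gopar, M. Martínez, P. A. Mello, and H. U. Baranger, J. Phys. A **29**, 881 (1996).

[2] M. Martínez and P. A. Mello, Phys. Rev. E **63**, 016205 (2000).

[3] V. A. Gopar, S. Rotter, and H. Schomerus, Phys. Rev. B **73**, 165308 (2006); M. Kopp, H. Schomerus, and S. Rotter, Phys. Rev. B **78**, 075312 (2008).

[4] R. S. Whitney, P. Marconcini, and M. Macucci, Phys. Rev. Lett. **102**, 186802 (2009). The formula quoted is Eq. (5) of arXiv:0902.3099 with $P=M/(M+N)$.

[5] É. Chéron, S. Félix, and V. Pagneux, Phys. Rev. Lett. **122**, 125501 (2019).

[6] L. Borcea and J. Garnier, *Enhanced wave transmission in random media with mirror symmetry*, Proc. R. Soc. A (2024).

[7] M. Davy *et al.*, arXiv:2111.07751.

[8] Z. Zhumabay, C. Ferise, V. Pagneux, S. Rotter, and M. Davy, arXiv:2505.01220.

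[9] R. M. Fano, J. Franklin Inst. **249**, 57 (1950); N. Han *et al.*, arXiv:2608.10427; M. Han, arXiv:2612.15710, Theorem 1.1.

[10] M. Sh. Birman and M. G. Krein, Dokl. Akad. Nauk SSSR **144**, 475 (1962). For a trace-class perturbation $V$, the inequality is $\int\|S(E)-1\|_1\,dE\le2\pi\|V\|_1$.

[11] C. W. J. Beenakker, Rev. Mod. Phys. **69**, 731 (1997).

[12] For the theorems of Aleksandrov and Kolmogorov, see J. A. Cima, A. L. Matheson, and W. T. Ross, *The Cauchy Transform* (AMS, Providence, 2006).

[13] L. Qiu, Y. Zhang, and C.-K. Li, SIAM J. Matrix Anal. Appl. **27**, 507 (2005).

[14] T. Kato, *Perturbation Theory for Linear Operators* (Springer, Berlin, 1966), Chap. II.

[15] D. Jonathan and M. B. Plenio, Phys. Rev. Lett. **83**, 1455 (1999).

[16] S. Darlington, J. Math. and Phys. **18**, 257 (1939).

[17] C. A. Fuchs and J. van de Graaf, IEEE Trans. Inf. Theory **45**, 1216 (1999).
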